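\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{claim}{\bf Claim}
\newtheorem{example}{\bf Example}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Coalitions in Congestion Games with Resource Reuse:\\ An Exact Characterization for Two Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study joint moves in congestion games with resource reuse. Users on an undirected, unweighted interference graph each pick one of two resources, and their payoffs are user-specific and non-increasing in the number of neighbors making the same choice. Liu, Ahmad and Wu proved that unilateral improvement always terminates in these games. We also let a coalition switch, provided that all its members gain and none could gain alone. For a hereditary class of graphs that coalitions may induce, we prove that this process terminates in every game if and only if no graph in the class can be two-colored so that each node has exactly two more neighbors of the other color than of its own. When the condition holds, the number of steps is polynomial. When it fails, a profile stable against these coalitions need not exist and deciding existence is NP-hard, even if all users have the same strictly decreasing payoff functions. In particular, a 3-strong Nash equilibrium always exists, while a 4-strong one may not. Finally, if coalition members insist on a gain that would survive $\rho$ additional interferers, then the largest coalition size against which stability is guaranteed is exactly $4\rho+3$.
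\end{abstract}

\section{Introduction}

In this paper we extend the finite improvement property (FIP) of two-resource {\em congestion games with resource reuse} (CG-RR) from single users to coalitions, and determine exactly how far this extension goes.

In a classical congestion game \cite{Rosenthal} the value of a resource depends on how many users select it. In a CG-RR, introduced by Liu, Ahmad and Wu \cite{LAW} as a model of spectrum sharing, a user is affected only by its neighbors in an interference graph. The main theorem of \cite{LAW} concerns two resources, an arbitrary undirected graph, and arbitrary user-specific non-increasing payoffs. It states that every sequence of unilateral improvements is finite, so that selfish updating ends in a pure Nash equilibrium (NE).

An NE offers no protection against even very simple cooperation. Two neighbors on different channels may both gain by exchanging channels, although neither would move alone. This leads to the notion of a {\em $k$-strong} NE, from which no group of at most $k$ users can deviate to the strict benefit of all its members. It is then natural to ask whether such profiles exist, and whether users who sometimes act in groups will reach one.

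We answer both questions under the assumptions of \cite{LAW}. A group may switch when all its members gain and none of them could gain alone; without the second requirement even pairs can cycle. The permitted groups are those that induce a graph in a given hereditary class $\cH$. Call a graph {\em surplus-two} if it has a two-coloring in which every node has exactly two more neighbors of the other color than of its own. Even cycles are the simplest examples. Our results for two resources are as follows.

\begin{enumerate}
\item If $\cH$ contains no surplus-two graph, then on every interference graph all improvement paths have polynomial length. Otherwise there is a game with no profile stable against the permitted groups (Theorem~\ref{thm:main}). The theorem of \cite{LAW} is the case where $\cH$ consists of the one-node graph.
\item In the second case, deciding whether a stable profile exists is NP-hard. Both negative results hold for strictly decreasing payoff functions shared by all users (Theorems~\ref{thm:hard} and~\ref{thm:common}).
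\item Consequently a 3-strong NE always exists and can be found in polynomial time, whereas existence of a 4-strong NE is NP-complete to decide. Cliques and forests of any size may also be permitted (Corollary~\ref{cor:size} and Theorem~\ref{thm:blocks}).
\item If a group acts only when each member would still gain with $\rho$ more interferers, then convergence and existence are guaranteed for groups of up to $4\rho+3$ users, and both can fail for $4\rho+4$ (Theorem~\ref{thm:margin}).
\end{enumerate}

The later work on CG-RR that we know of concerns unilateral moves. Tekin et al.\ \cite{Tekin} gave a game with three resources and no NE, so the number of resources cannot be raised under the present assumptions. Southwell, Huang and Shou \cite{SHS} extended the two-resource theorem to symmetric edge weights. They used the quadratic energy of threshold networks \cite{Hopfield,Goles}, and our potential function is of the same form. What we add to it is a choice of thresholds that also controls joint moves.

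Stability against all coalitions, i.e., strong NE \cite{Aumann}, is known in special cases. On the complete graph a strong NE exists for any number of resources, with common payoffs \cite{HL} and with user-specific ones \cite{KLW97}. In the max-cut game, where the two resources are identical, Gourv\`es and Monnot \cite{GM} showed that a maximum cut is a strong NE. For more than two identical resources on unweighted graphs, Carosi et al.\ \cite{Carosi} obtained 5-strong equilibria and equilibria stable against cliques. Apt et al.\ \cite{Apt} showed that coordination games on graphs have 2-strong but not always 3-strong equilibria. The idea of bounding the change of a potential through the subgraph induced by a coalition appears in \cite{Apt,Carosi}. Restrictions on coalitions that preserve a potential are studied for additive pairwise interactions in \cite{KLW26}.

These results rely on a complete graph or on payoffs that add over edges. In our setting the graph is arbitrary, and each user evaluates the two resources by two unrelated monotone functions. To our knowledge, even the existence of a 2-strong NE has not been established before in this generality.

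The paper proceeds as follows. Section~\ref{sec-review} recalls the model, and Section~\ref{sec-problem} defines coalitional improvement. Section~\ref{sec-fip} proves the characterization. Section~\ref{sec-graph} applies it to particular classes of graphs, Section~\ref{sec-payoff} considers further conditions on payoffs, and Section~\ref{sec-conclusion} concludes.

\section{A Review of Congestion Games with Resource Reuse}
\label{sec-review}

In this section we recall the two-resource model of \cite{LAW}. Throughout the paper, a {\em game} means a game of this kind.

The users $1,\ldots,N$ are the nodes of a simple undirected graph $G$ with edge set $E$, and $d_i$ is the degree of user $i$. The two resources are viewed as colors, red ($r$) and blue ($b$). A profile $\sigma$ assigns a color to each user. If user $i$ has color $s$ and exactly $n$ of its neighbors do too, it receives $g^i_s(n)$, where $g^i_s$ is a non-increasing real function on the non-negative integers.\footnote{In \cite{LAW} the argument also counts the user itself, which shifts it by one.} In computational statements, payoffs are given as tables of rational numbers.

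We write $n_i$ for the number of {\em red} neighbors of $i$. Its payoffs for choosing red and blue are then $R_i(n_i)$ and $B_i(n_i)$, where
\[
R_i(x)=g^i_r(x),\qquad B_i(x)=g^i_b(d_i-x).
\]
The function $R_i$ is non-increasing and $B_i$ is non-decreasing.

A user moving alone compares $R_i$ and $B_i$ at the same argument. It therefore follows a threshold rule, which is why an energy argument applies \cite{SHS}. A member of a coalition compares them at {\em different} arguments, since some of its neighbors move with it. Such comparisons depend on how all the values of the two functions interleave, and they are not determined by a single threshold.

\section{Problem Formulation}
\label{sec-problem}

In this section we specify how groups of users may move. A {\em switch} of a nonempty set $S$ changes the color of every user in $S$ and of no one else. It is {\em profitable} if every user in $S$ strictly gains.

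\begin{definition}[Improvement steps]
A profitable switch of $S$ at $\sigma$ is an {\em improvement step} if either $|S|=1$, or no member of $S$ can gain at $\sigma$ by switching alone.
\end{definition}

Improvement steps include all deviations by minimal coalitions in the sense of \cite{Carosi}, i.e., profitable switches of which no proper subset is profitable.

A {\em hereditary class} $\cH$ is a nonempty class of nonempty finite graphs, closed under isomorphism and under taking nonempty induced subgraphs. It always contains the one-node graph. We write $G[S]$ for the subgraph induced by $S$.

\begin{definition}[$\cH$-FIP and $\cH$-equilibrium]
An {\em $\cH$-step} is an improvement step of a set $S$ with $G[S]\in\cH$. A game has the {\em $\cH$-FIP} if every sequence of consecutive $\cH$-steps is finite. A profile is an {\em $\cH$-equilibrium} if no set $S$ with $G[S]\in\cH$ has a profitable switch.
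\end{definition}

A profile admits no $\cH$-step exactly when it is an $\cH$-equilibrium. Indeed, if a profitable switch is not an improvement step, then one of its members has a step of its own. Hence the $\cH$-FIP implies that every maximal sequence of $\cH$-steps ends in an $\cH$-equilibrium. Allowing some members of a deviating group to keep their colors gives the same equilibria, as these members can be left out of the group.

When $\cH$ consists of the graphs with at most $k$ nodes, the $\cH$-equilibria are the $k$-strong NE. When it consists of all graphs, they are the strong NE.

The following example shows why joint steps are limited to users who cannot gain alone.

\begin{example}
Take eight users with edges $12$, $13$, $24$, $34$, $56$, $57$, $68$, $78$, $27$, $36$. Write $r_n$ and $b_n$ for a user's payoffs $g^i_r(n)$ and $g^i_b(n)$. Give users $i$ and $i+4$ the same non-increasing functions, chosen so that
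\begin{align*}
i=1:&\quad b_0>r_1>r_2>b_1,\\
i=2:&\quad r_1>b_1>b_2>r_2,\\
i=3:&\quad b_1>r_1>r_2>b_2,\\
i=4:&\quad r_1>b_0>b_1>r_2.
\end{align*}
Starting with only users $2$ and $4$ blue, the following switches are profitable in turn.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
pair & first user & second user & blue users after\\
\hline
$1,2$ & $r_1\to b_0$ & $b_1\to r_1$ & $1,4$\\
$3,4$ & $r_1\to b_1$ & $b_0\to r_1$ & $1,3$\\
$6,8$ & $r_2\to b_2$ & $r_2\to b_1$ & $1,3,6,8$\\
$1,3$ & $b_1\to r_2$ & $b_2\to r_2$ & $6,8$\\
\hline
\end{tabular}
\end{center}
The last profile is the image of the first under the symmetry $i\leftrightarrow i+4$ of the game. Four more switches therefore close a loop.
\end{example}

\section{Existence of the Finite Improvement Property for Coalitions}
\label{sec-fip}

In this section we determine the hereditary classes $\cH$ for which every game has the $\cH$-FIP. We first show that a suitable potential falls at every joint step, unless the coalition contains an induced surplus-two graph. We then show that permitting any such graph leads to a game without an equilibrium.

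\subsection{Finite Improvement Property without Surplus-Two Graphs}

\begin{definition}[Surplus]
In a graph whose nodes are colored red and blue, let $\eps_{ij}=1$ if $i$ and $j$ are adjacent and have different colors, $\eps_{ij}=-1$ if they are adjacent and have the same color, and $\eps_{ij}=0$ otherwise. The {\em surplus} of a set $U$ of nodes is
\[
\gamma(U)=\sum_{\{i,j\}\subseteq U}\eps_{ij}.
\]
A nonempty graph is {\em surplus-two} if it has a coloring with $\sum_j\eps_{ij}=2$ for every node $i$.
\end{definition}

Surplus-two graphs need not be bipartite: take two adjacent red nodes with three common, mutually non-adjacent, blue neighbors.

We now choose a threshold for each user. The choice compares $R_i(x)$ with $B_i(x+1)$, as a user does when it considers exchanging colors with one neighbor. The difference $R_i(x)-B_i(x+1)$ is non-increasing in $x$. So there is a unique $t_i\in\{0,\ldots,d_i\}$ such that, for $0\le x<d_i$,
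\begin{equation}\label{eq:pivot}
R_i(x)>B_i(x+1)\iff x<t_i .
\end{equation}

\begin{lemma}\label{lem:pivot}
{\bf (Exchange threshold)} Let $x,y\in\{0,\ldots,d_i\}$.
\begin{itemize}
\item[(i)] If $x<y$ and $R_i(x)>B_i(y)$, then $x\le t_i-1$.
\item[(ii)] If $x<y$ and $B_i(y)>R_i(x)$, then $y\ge t_i+1$.
\item[(iii)] If $R_i(x)>B_i(x)$, then $x\le t_i$. If $B_i(x)>R_i(x)$, then $x\ge t_i$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i) we have $R_i(x)>B_i(y)\ge B_i(x+1)$, so $x<t_i$ by (\ref{eq:pivot}). In (ii) we have $B_i(y)>R_i(x)\ge R_i(y-1)$, so $y-1\ge t_i$.

The first part of (iii) is trivial for $x=0$. For $x>0$ we have $R_i(x-1)\ge R_i(x)>B_i(x)$, so $x-1<t_i$. The second part is trivial for $x=d_i$. For $x<d_i$ we have $B_i(x+1)\ge B_i(x)>R_i(x)$, so $x\ge t_i$.
\end{proof}

Let $z_i=1$ if user $i$ is red under $\sigma$ and $z_i=0$ otherwise. Define the integer-valued function
\begin{equation}
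\phi(\sigma)=\sum_{ij\in E}z_iz_j-\sum_{i=1}^N t_iz_i .
\end{equation}

\begin{lemma}\label{lem:pot}
{\bf (Potential inequality)} Let $\sigma'$ result from $\sigma$ by a switch of $S$, and let $\Delta\phi=\phi(\sigma')-\phi(\sigma)$. Evaluate $n_i$ and $\gamma$ at $\sigma$.
\begin{itemize}
\item[(i)] For every switch, $|\Delta\phi|\le 2|E|$.
\item[(ii)] For an improvement step with $S=\{i\}$, we have $\Delta\phi\le0$, with equality only if $n_i=t_i$.
\item[(iii)] For an improvement step with $|S|\ge2$, we have $\Delta\phi\le\gamma(S)-|S|$.
\end{itemize}
\end{lemma}

\begin{proof}
Primes refer to $\sigma'$, and $\delta_i=z_i'-z_i$. Summing the identity
\[
z_i'z_j'-z_iz_j=\tfrac12\delta_i(z_j+z_j')+\tfrac12\delta_j(z_i+z_i')
\]
over all edges gives
\begin{equation}\label{eq:mid}
\Delta\phi=\sum_{i\in S}\delta_i\Big(\frac{n_i+n_i'}{2}-t_i\Big).
\end{equation}
Since $n_i,n_i',t_i\in[0,d_i]$, we get $|\Delta\phi|\le\sum_id_i=2|E|$, which is (i). If $S=\{i\}$, then $n_i'=n_i$, and (ii) follows from Lemma~\ref{lem:pivot}(iii).

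For an edge $ij$ inside $S$ we have $\delta_i\delta_j=-\eps_{ij}$. Therefore
\[
\sum_{i\in S}\delta_i(n_i'-n_i)=2\sum_{ij\in E}\delta_i\delta_j=-2\gamma(S),
\]
and (\ref{eq:mid}) becomes
\begin{equation}\label{eq:end}
\Delta\phi=\gamma(S)+\sum_{i\in S}\delta_i(n_i'-t_i).
\end{equation}

Now consider an improvement step with $|S|\ge2$. A member $i$ that turns red gains, but could not gain alone, so
\[
R_i(n_i')>B_i(n_i)\ge R_i(n_i).
\]
Hence $n_i'<n_i$, and Lemma~\ref{lem:pivot}(i) gives $n_i'\le t_i-1$. For a member that turns blue,
\[
B_i(n_i')>R_i(n_i)\ge B_i(n_i).
\]
Hence $n_i'>n_i$, and Lemma~\ref{lem:pivot}(ii) gives $n_i'\ge t_i+1$. Every term of the sum in (\ref{eq:end}) is thus at most $-1$, which proves (iii).
\end{proof}

The bound in (iii) does not involve the payoff functions. It remains to understand the sets whose surplus is at least their size.

\begin{lemma}\label{lem:min}
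{\bf (Minimal sets)} In a two-colored graph, let $W$ be inclusion-minimal among the nonempty sets with $\gamma(W)\ge|W|$. Then $|W|\ge3$, and $\sum_{j\in W}\eps_{ij}=2$ for every $i\in W$. Moreover, every nonempty proper subset $U$ of $W$ satisfies
\begin{equation}\label{eq:cut}
\sum_{i\in U}\ \sum_{j\in W\setminus U}\eps_{ij}\ge2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $h=|W|$, $\gamma(W)=h+p$ with $p\ge0$, and $c_i=\sum_{j\in W}\eps_{ij}$. A set of one or two nodes spans fewer edges than it has nodes, so $h\ge3$. By minimality, $\gamma(U)\le|U|-1$ for every nonempty proper subset $U$. In particular,
\[
c_i=\gamma(W)-\gamma(W\setminus\{i\})\ge(h+p)-(h-2)=p+2 .
\]
Summing over $i\in W$ gives $2(h+p)\ge h(p+2)$, that is, $p(h-2)\le0$. Thus $p=0$. As the $c_i$ are at least $2$ and sum to $2h$, they all equal $2$. Finally, the left side of (\ref{eq:cut}) equals
\[
\sum_{i\in U}c_i-2\gamma(U)=2|U|-2\gamma(U)\ge2 .
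\]
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
For a hereditary class $\cH$, the following are equivalent.
\begin{itemize}
\item[(a)] $\cH$ contains no surplus-two graph.
\item[(b)] Every two-resource CG-RR has the $\cH$-FIP.
\item[(c)] Every two-resource CG-RR has an $\cH$-equilibrium.
\end{itemize}
Under (a), a sequence of $\cH$-steps contains at most $2|E|$ steps by two or more users. If each step involves at most $k$ users, its total length is at most $N+2(k+1)|E|$.
\end{theorem}

\begin{proof}
Assume (a), and consider an $\cH$-step of a set $S$ with $|S|\ge2$. If $\gamma(S)\ge|S|$, then by Lemma~\ref{lem:min} some subset of $S$ induces a surplus-two graph. This graph would belong to $\cH$, contrary to (a). So $\gamma(S)\le|S|-1$, and the step lowers $\phi$ by at least one by Lemma~\ref{lem:pot}(iii).

Together with Lemma~\ref{lem:pot}(ii), this shows that $\phi$ never rises along a sequence of $\cH$-steps. Any two distinct profiles differ by a switch. So by Lemma~\ref{lem:pot}(i), at most $2|E|$ steps lower $\phi$, and these include all joint steps.

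Call the remaining steps {\em neutral}. A neutral step is made by a single user $i$ with $n_i=t_i$. Its direction is fixed by the sign of $R_i(t_i)-B_i(t_i)$, so all neutral steps of $i$ lead to the same color. Between two of them, $i$ must return to the other color in a step that lowers $\phi$. The lowering steps account for at most $2k|E|$ individual color changes. Hence there are at most $N+2k|E|$ neutral steps. This proves the bounds, and taking $k=N$ proves (b).

We saw in Section~\ref{sec-problem} that (b) implies (c). Example~\ref{ex:ring} below shows that (c) fails whenever (a) does.
\end{proof}

The proofs of Lemmas~\ref{lem:pivot} and~\ref{lem:pot} also apply to symmetric positive integer edge weights, with neighbors and edges counted by weight. So the convergence statement holds in that model too, provided the edges inside each switching coalition have weight one. For single users this recovers the integer-weight case of the theorem in \cite{SHS}.

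\subsection{Counter-Example for Every Surplus-Two Graph}

Our examples are {\em quota games}. Each user $i$ has a {\em home color} $\chi_i$ and an integer {\em quota} $q_i\ge0$. It is {\em home} when it uses $\chi_i$ and {\em away} otherwise. An away user receives $1$. A home user receives $2$ if at most $q_i$ of its neighbors have color $\chi_i$, and receives $0$ otherwise. These payoffs are non-increasing. In an NE, a user is home exactly when at most $q_i$ of its neighbors have color $\chi_i$.

A directed odd cycle is a familiar way to rule out an NE (see, e.g., \cite{SHS}). Below, coalitions produce the same effect on an undirected graph.

\begin{example}\label{ex:ring}
Suppose $\cH$ contains a surplus-two graph. Under its coloring, its node set has surplus equal to its size. By Lemma~\ref{lem:min} and heredity, $\cH$ therefore contains a graph $H$ on a set $W$ of at least three nodes, with a coloring $\chi$ for which (\ref{eq:cut}) holds. Choose distinct nodes $u,w\in W$ of the same color, which we may take to be red. Let $m_i$ be the number of neighbors $j$ of $i$ in $H$ with $\chi_j=\chi_i$.

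The quota game $\Gamma(H)$ consists of three copies $H_0,H_1,H_2$ of $H$, with indices taken modulo $3$, and the three additional edges $u_\ell w_{\ell+1}$. Home colors are given by $\chi$. Each copy of $w$ has quota $m_w+1$, and each copy of any other node $i$ has quota $m_i$.

Suppose $\Gamma(H)$ has an $\cH$-equilibrium. It is an NE, so every home user receives $2$. By Claim~\ref{claim} below, each copy is entirely home or entirely away. We make two observations.
\begin{enumerate}
\item $H_\ell$ and $H_{\ell+1}$ are not both home. Otherwise $u_\ell$ would have $m_u+1$ red neighbors, exceeding its quota.
\item $H_\ell$ and $H_{\ell+1}$ are not both away. Otherwise let all of $H_\ell$ switch. Each member $i$ then has $m_i$ neighbors of its own color inside the copy. The outside neighbor of $u_\ell$ is blue, and the quota of $w_\ell$ allows for its one outside neighbor. Every member's payoff thus rises from $1$ to $2$, and the switching set induces $H\in\cH$.
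\end{enumerate}
So home and away copies alternate around a ring of length three, which is impossible. Hence $\Gamma(H)$ has no $\cH$-equilibrium.
\end{example}

\begin{claim}\label{claim}
Let a copy of $H$, with the above home colors and quotas, be an induced subgraph in any quota game. If in some profile all its home users receive $2$, then the copy is entirely home or entirely away.
\end{claim}

\begin{proof}
Suppose the set $U$ of its home users is a nonempty proper subset of $W$. Compute $\eps_{ij}$ from $\chi$, and fix $i\in U$. An away neighbor $j$ has color $\chi_i$ exactly when $\chi_j\ne\chi_i$. So the number of neighbors of $i$ inside the copy that have color $\chi_i$ is
\[
m_i+\sum_{j\in W\setminus U}\eps_{ij}.
\]
This is at most $q_i$, because $i$ receives $2$. Summing over $U$ yields
\[
\sum_{i\in U}\ \sum_{j\in W\setminus U}\eps_{ij}\le\sum_{i\in U}(q_i-m_i)\le1,
\]
which contradicts (\ref{eq:cut}).
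\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The same example shows that an equilibrium is hard to detect whenever it is not guaranteed.

\begin{theorem}\label{thm:hard}
Let $\cH$ be a fixed hereditary class containing a surplus-two graph. It is NP-hard to distinguish quota games that have a strong NE from quota games that have no $\cH$-equilibrium.
\end{theorem}

\begin{proof}
We reduce from satisfiability of a formula in conjunctive normal form. For each variable create two adjacent users, one per literal, each with home color red and quota $0$. For each clause create a copy of $\Gamma(H)$, and join its user $u_0$ to the literals of the clause. The quotas in $\Gamma(H)$ are unchanged.

Suppose this game has an $\cH$-equilibrium. Two complementary literals cannot both be red. If all literals of some clause were blue, they would not affect the payoffs of its user $u_0$. The equilibrium would then restrict to an $\cH$-equilibrium of $\Gamma(H)$, contradicting Example~\ref{ex:ring}. So every clause has a red literal, and the formula is satisfiable.

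Conversely, take a satisfying assignment. Color true literals red and false literals blue. In each clause let $H_2$ be home, and let $H_0$ and $H_1$ be away. Suppose a set $S$ has a profitable switch.

All home users receive the maximum payoff $2$, so none of them is in $S$. A false literal keeps its red complementary neighbor, so it is not in $S$ either. Thus $S$ meets a copy $H_\ell$ with $\ell\in\{0,1\}$ in some clause. After the switch, the home users of this copy are members of $S$ and must receive $2$. By Claim~\ref{claim} the whole copy is then home. But $u_\ell$ still has a red neighbor outside the copy, namely a true literal if $\ell=0$ and $w_2$ if $\ell=1$. It therefore receives $0$, a contradiction. The profile is a strong NE.
\end{proof}

\section{Sufficient Conditions on Graph Properties}
\label{sec-graph}

In this section we apply Theorem~\ref{thm:main} to particular classes, beginning with a bound on coalition size.

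\begin{corollary}\label{cor:size}
The following hold for two-resource CG-RR.
\begin{itemize}
\item[(i)] Every sequence of improvement steps by at most three users has length at most $N+8|E|$. A 3-strong NE always exists and can be found in polynomial time.
\item[(ii)] Some game with $12$ users, on a planar graph of maximum degree three, has no 4-strong NE. For each fixed $k\ge4$, deciding whether a game has a $k$-strong NE is NP-complete.
\item[(iii)] A 4-strong NE exists if $G$ has no induced 4-cycle. A $k$-strong NE exists if $G$ contains no even cycle of length at most $k$.
\end{itemize}
\end{corollary}

\begin{proof}
In a surplus-two graph, the edges joining different colors form a bipartite graph of minimum degree at least two. So the graph contains an even cycle and has at least four nodes. If it has exactly four, then each color is used twice, all four edges between the colors are present, and there can be no other edge. It is then the 4-cycle $C_4$.

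Part (i) follows from Theorem~\ref{thm:main}, since a step can be found by examining $O(N^3)$ sets. For (ii), use $\Gamma(C_4)$ and Theorem~\ref{thm:hard}; for fixed $k$, a $k$-strong NE can be verified in polynomial time. For (iii), apply Theorem~\ref{thm:main} to the class of induced subgraphs of $G$ with at most $4$, respectively $k$, nodes.
\end{proof}

Large coalitions can also be permitted. Recall that the {\em blocks} of a graph are its maximal connected subgraphs without a cut node. Let $\mathcal{B}$ be the class of graphs in which the adjacency matrix of every block has least eigenvalue greater than $-2$. Complete graphs have least eigenvalue at least $-1$, and an odd cycle of length $n$ has least eigenvalue $-2\cos(\pi/n)$. So $\mathcal{B}$ contains every graph whose blocks are cliques or odd cycles, including all forests and all graphs on at most three nodes.

\begin{theorem}\label{thm:blocks}
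Every two-resource CG-RR has the $\mathcal{B}$-FIP. If $G$ itself belongs to $\mathcal{B}$, then every maximal sequence of improvement steps, by coalitions of any size, ends in a strong NE.
\end{theorem}

\begin{proof}
A block of an induced subgraph is an induced subgraph of a block, and passing to a principal submatrix cannot lower the least eigenvalue. So $\mathcal{B}$ is hereditary.

Take a two-colored connected graph in $\mathcal{B}$ with node set $V$. Let $U$ be the node set of a block, $M$ the adjacency matrix of that block, and $x\in\{\pm1\}^U$ its vector of colors. Then
\[
0<x^{\mathsf T}(M+2I)x=2|U|-2\gamma(U),
\]
so $\gamma(U)\le|U|-1$. The blocks partition the edges, and the numbers $|U|-1$ sum to $|V|-1$. Hence $\gamma(V)\le|V|-1$. A connected component of a surplus-two graph has $\gamma(V)=|V|$, so $\mathcal{B}$ contains no surplus-two graph, and Theorem~\ref{thm:main} applies. If $G\in\mathcal{B}$, then every coalition induces a graph in $\mathcal{B}$.
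\end{proof}

\section{Conditions on User Payoff Functions}
\label{sec-payoff}

In this section we ask whether conditions on payoffs can restore stability against larger coalitions. Giving all users the same payoff functions does not. Requiring a margin of gain does, and we find the exact margin needed for each coalition size.

\begin{theorem}\label{thm:common}
Let $\cH$ be a fixed hereditary class containing a surplus-two graph. Among two-resource CG-RR in which all users share strictly decreasing payoff functions $g_r$ and $g_b$, some have no $\cH$-equilibrium, and deciding whether one exists is NP-hard.
\end{theorem}

\begin{proof}
By Example~\ref{ex:ring} and Theorem~\ref{thm:hard}, it suffices to transform any quota game, in polynomial time, into a game of the stated kind that has an $\cH$-equilibrium exactly when the quota game does.

Let $L=N+3$. Attach to each original user $i\in\{1,\ldots,N\}$ a set of $iL$ new {\em leaves} and a set of $iL$ new {\em anchors}. Attach two further leaves to each anchor. For $0\le n<L$ put
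\[
g_b(n)=1,\qquad g_r(n)=\begin{cases}2,&n\le1,\\0,&n\ge2,\end{cases}
\]
and for $1\le i\le N$, $0\le n<L$ and $s\in\{r,b\}$ put
\[
g_s(iL+n)=g^i_s(n)-3i .
\]
For larger arguments let both functions equal $-3N-1$. They are non-increasing, because $g^i_s$ takes values in $\{0,1,2\}$.

A leaf always receives $2$ on red and $1$ on blue. An anchor whose leaves are red receives $0$ on red and $1$ on blue. So in every NE all leaves are red and all anchors are blue. From any profile with this property, a profitable switch contains no leaf, and therefore no anchor. With leaves and anchors fixed in this way, each original user $i$ receives its payoff in the quota game minus the constant $3i$. The original graph is an induced subgraph of the new one, so the $\cH$-equilibria of the two games correspond.

Finally, replace $g_s(n)$ by $g_s(n)-n/N'$, where $N'$ is the number of users in the new game. The functions become strictly decreasing, and each attainable payoff falls by an amount in $[0,1)$. Every comparison of a red with a blue payoff used above was between distinct integers, so none of them changes.
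\end{proof}

Now let $\rho\ge0$ be an integer. Call a switch {\em $\rho$-robust} if every member would strictly gain even with $\rho$ added to the argument of its new payoff. This describes users who join a coalition only if their gain would survive $\rho$ more interferers on the new channel.

A {\em $(k,\rho)$-step} is either a profitable switch of one user, or a $\rho$-robust improvement step of at most $k$ users. A {\em $(k,\rho)$-equilibrium} is a profile admitting no such step. Equivalently, it is an exact NE at which no set of at most $k$ users has a $\rho$-robust switch.

\begin{theorem}\label{thm:margin}
If $k\le4\rho+3$, then in every two-resource CG-RR each sequence of $(k,\rho)$-steps has length at most $N+2(k+1)|E|$, so a $(k,\rho)$-equilibrium exists. If $k\ge4\rho+4$, then some two-resource CG-RR with $12(\rho+1)$ users has no $(k,\rho)$-equilibrium.
\end{theorem}

\begin{proof}
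Consider a $\rho$-robust improvement step with $|S|\ge2$. A member that turns red has
\[
g^i_r(n_i'+\rho)>B_i(n_i)\ge g^i_r(n_i).
\]
So $n_i'+\rho<n_i$, and Lemma~\ref{lem:pivot}(i) gives $n_i'+\rho\le t_i-1$. A member that turns blue has
\[
g^i_b(d_i-n_i'+\rho)>R_i(n_i)\ge g^i_b(d_i-n_i).
\]
So $n_i'-\rho>n_i$, and Lemma~\ref{lem:pivot}(ii) gives $n_i'-\rho\ge t_i+1$. By (\ref{eq:end}),
\begin{equation}\label{eq:margin}
\Delta\phi\le\gamma(S)-(\rho+1)|S|.
\end{equation}
At most $|S|^2/4$ edges inside $S$ join different colors, so $\gamma(S)\le|S|^2/4$. The integer $\Delta\phi$ is therefore negative when $|S|\le4\rho+3$. The count in the proof of Theorem~\ref{thm:main} now gives the first assertion.

For the second, let $a=\rho+1$. We build a quota game from three groups, indexed by $\ell$ modulo $3$. Group $\ell$ consists of the following sets.
\begin{center}
\begin{tabular}{|c|c|c|c|}
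\hline
set & size & home color & quota\\
\hline
$X_\ell$ & $a$ & red & $a-1$\\
$Y_\ell$ & $2a$ & blue & $a-1$\\
$Z_\ell$ & $a$ & red & $2a-1$\\
\hline
\end{tabular}
\end{center}
Join every user of $Y_\ell$ to every user of $X_\ell\cup Z_\ell$, and every user of $X_\ell$ to every user of $Z_{\ell+1}$. Suppose there is a $(k,\rho)$-equilibrium, and call a group {\em vacant} if all its users are away.

If all of $X_\ell$ is away, then each user of $Y_\ell$ has at least $a$ blue neighbors and is away. Each user of $Z_\ell$ then has at least $2a$ red neighbors and is away, so the group is vacant.

If some user of $Z_\ell$ is away, it has at least $2a$ red neighbors, of which at least $a$ lie in $Y_\ell$. Then all of $X_\ell$ is away, and again the group is vacant.

Consequently, if group $\ell+1$ is not vacant, then all of $Z_{\ell+1}$ is red. This forces all of $X_\ell$ away, so group $\ell$ is vacant.

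On the other hand, suppose groups $\ell$ and $\ell+1$ are both vacant, and let the $4a\le k$ users of group $\ell$ switch. Afterwards the users of $X_\ell\cup Y_\ell$ have no neighbor of their own color, and those of $Z_\ell$ have at most $a$. Adding $\rho=a-1$ leaves each of them within its quota. The switch is thus $\rho$-robust, a contradiction.

So vacant and non-vacant groups alternate around a ring of length three, which is impossible.
\end{proof}

The smallest margin that guarantees stability against $k$ users is therefore $\lfloor k/4\rfloor$. On planar graphs a margin of one suffices for all sizes.

\begin{corollary}
In a two-resource CG-RR on a planar graph, every sequence of $(N,1)$-steps is finite. Hence there is an NE at which no coalition has a $1$-robust switch. The margin $1$ cannot be replaced by $0$.
\end{corollary}

\begin{proof}
The edges inside $S$ that join different colors form a bipartite planar graph, so there are fewer than $2|S|$ of them. Thus (\ref{eq:margin}) with $\rho=1$ gives $\Delta\phi<0$ for every joint step, and we conclude as in Theorem~\ref{thm:main}. The last statement follows from Corollary~\ref{cor:size}(ii).
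\end{proof}

\section{Conclusion}
\label{sec-conclusion}

We have extended the two-resource finite improvement theorem of \cite{LAW} to joint moves by users who cannot gain alone. For a hereditary class of coalitions, convergence in every game and existence of an equilibrium in every game are both equivalent to the absence of surplus-two graphs from the class. When the class contains such a graph, existence is NP-hard to decide. For two-channel spectrum sharing with symmetric, binary interference, this means that a protocol may let pairs, triples, cliques and tree-shaped groups make such moves without losing convergence, but it cannot in general let induced 4-cycles do so.

Our characterization fixes the permitted coalitions and ranges over all interference graphs. It does not identify all the individual graphs on which a strong NE always exists; for that question, having no induced surplus-two graph is shown here only to be sufficient.

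\begin{thebibliography}{99}

\bibitem{Rosenthal}
R. W. Rosenthal, ``A class of games possessing pure-strategy Nash equilibria,'' {\em Int. J. Game Theory}, vol. 2, pp. 65--67, 1973.

\bibitem{LAW}
M. Liu, S. H. A. Ahmad, and Y. Wu, ``Congestion games with resource reuse and applications in spectrum sharing,'' arXiv:0910.4214, 2009.

\bibitem{Tekin}
C. Tekin, M. Liu, R. Southwell, J. Huang, and S. H. A. Ahmad, ``Atomic congestion games on graphs and their applications in networking,'' {\em IEEE/ACM Trans. Networking}, vol. 20, no. 5, 2012.

\bibitem{SHS}
R. Southwell, J. Huang, and B. Shou, ``Congestion games on weighted directed graphs, with applications to spectrum sharing,'' arXiv:1206.0430, 2012.

\bibitem{Hopfield}
J. J. Hopfield, ``Neural networks and physical systems with emergent collective computational abilities,'' {\em Proc. Natl. Acad. Sci. USA}, vol. 79, pp. 2554--2558, 1982.

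\bibitem{Goles}
E. Goles-Chacc, F. Fogelman-Souli\'e, and D. Pellegrin, ``Decreasing energy functions as a tool for studying threshold networks,'' {\em Discrete Appl. Math.}, vol. 12, pp. 261--277, 1985.

\bibitem{Aumann}
R. J. Aumann, ``Acceptable points in general cooperative $n$-person games,'' in {\em Contributions to the Theory of Games IV}. Princeton University Press, 1959.

\bibitem{HL}
R. Holzman and N. Law-Yone, ``Strong equilibrium in congestion games,'' {\em Games Econ. Behav.}, vol. 21, pp. 85--101, 1997.

\bibitem{KLW97}
H. Konishi, M. Le Breton, and S. Weber, ``Equilibria in a model with partial rivalry,'' {\em J. Econ. Theory}, vol. 72, pp. 225--237, 1997.

\bibitem{GM}
L. Gourv\`es and J. Monnot, ``On strong equilibria in the max cut game,'' in {\em Proc. WINE}, 2009, pp. 608--615.

\bibitem{Carosi}
R. Carosi, S. Fioravanti, L. Gual\`a, and G. Monaco, ``Coalition resilient outcomes in max $k$-cut games,'' arXiv:1810.09278, 2018.

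\bibitem{Apt}
K. R. Apt, B. de Keijzer, M. Rahn, G. Sch\"afer, and S. Simon, ``Coordination games on graphs,'' {\em Int. J. Game Theory}, vol. 46, pp. 851--877, 2017.

\bibitem{KLW26}
H. Konishi, M. Le Breton, and S. Weber, ``Coalitional stability in a class of social interactions games,'' Toulouse School of Economics Working Paper 1767, 2026.

\end{thebibliography}

\end{document}
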